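\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reg}{\operatorname{reg}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Error-Correcting Tournaments with Cheap Upsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error-correcting tournament selects one of $k$ players in $O(\log k)$
rounds. If an adversary pays the skill gap for each upset, the regret of the
winner is at most a constant times the payment per round. We determine how far
this price can be lowered for deterministic tournaments that choose their
pairings adaptively.

When an upset of gap $x$ costs $x^q$, the best ratio of the regret to the $q$-th
root of the payment per round is $\Theta(1+\min\{q,\log k\}/\log T)$. This holds
for every $1\le q\le\infty$ and every number of rounds $T\ge C_0\log k$, where
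$C_0$ is an absolute constant. For continuous, strictly increasing prices, an
integral test decides whether error correction is possible at logarithmic depth.
A price equal to $\exp(-x^{-a})$ near zero passes exactly when $a<1$. Finally,
suppose that upsets of gap at most $\delta$ are free and that $\epsilon T$
arbitrary upsets are allowed as well. For small fixed $\epsilon$, large $k$ and
$T\ge C_0\log k$, the best regret is $\Theta(\delta(\log k/\log T+\alpha(k)))$,
where $\alpha$ is the inverse Ackermann function.
\end{abstract}

\section{Introduction}

We study the problem of selecting a nearly best player among $k$ players of
unknown skills, in $T$ rounds of games, with nobody playing twice in a round. An
adversary decides the results. A game won by the weaker player is an
\emph{upset}, and its \emph{gap} is the difference between the two skills. The
\emph{regret} is the amount by which the winner's skill falls short of the best.

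Early work on robust selection bounds the number of wrong
results~\cite{RGL,DDPP}. Beygelzimer, Langford and Ravikumar~\cite{BLR}
strengthened the adversary by charging it only the gap of each upset. Their
error-correcting tournaments have $O(\log k)$ rounds and regret at most a
constant times the total charge divided by the number of rounds.

A linear charge is still high for close games. There may be order $k\log k$
games, and $k$ upsets of gap $1/\sqrt k$ already make the bound vacuous for
skills in $[0,1]$. Other natural prices are much lower. In the Bradley--Terry
model, the relative entropy between a game of small gap $x$ and a fair coin is of
order $x^2$. In the model of imprecise comparisons~\cite{AFHN}, upsets below a
threshold cost nothing. Against such prices the adversary can replace one large
upset by a long chain of small ones.

This leads to three questions.
\begin{enumerate}
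\item Is a constant regret ratio possible when an upset of gap $x$ costs $x^q$?
The ratio is now taken against the $q$-th root of the payment per round. The
tournaments of~\cite{BLR} join the winner to the best player by $\Theta(\log k)$
game-disjoint chains of wins of length $O(\log k)$. H\"older's inequality along
these chains gives only the ratio $O((\log k)^{1-1/q})$.
\item How fast may the price vanish at zero before error correction at
logarithmic depth becomes impossible?
\item What regret is achievable when close games are free and the adversary can
also make $\epsilon T$ arbitrary upsets?
\end{enumerate}
We answer all three for deterministic tournaments. For $T\ge C_0\log k$, the
optimal ratio in the first question is
\[
\Theta\left(1+\frac{\min\{q,\log k\}}{\log T}\right).
\]
Thus at logarithmic depth the constant ratio of~\cite{BLR} extends from $q=1$ to
$q=O(\log\log k)$, and no further. The answer to the second question is an
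integral test, which is passed by $\exp(-x^{-a})$ for $a<1$ and failed for
$a\ge1$. For the third, with $\epsilon$ small and fixed, $k$ large and
$T\ge C_0\log k$, the answer is $\Theta(\log k/\log T+\alpha(k))$ times the
threshold. It is unbounded in $k$ however many rounds are played.

The upper bounds come from one construction, whose regret is bounded by a sum of
a few order statistics of the gaps. The basic observation is that if the games
form no short cycles, a set of good players who lose often must lose to a much
larger set. Unless the adversary pays for many large upsets, that larger set is
nearly as good. Each small loss of quality thus multiplies the number of good
candidates, and the next loss has to be bought in many more games. We let the
good candidates multiply until they are numerous, and then shrink the field while
keeping them numerous.

The case $q=\infty$ is selection with imprecise comparisons, in which the winner
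must reach every player by a short chain of wins. Ajtai, Feldman, Hassidim and
Nelson~\cite{AFHN} and Acharya et al.~\cite{AFJOS} study its total number of
comparisons. Trevisan~\cite{Trevisan} studies rounds in which a player may be
compared many times. With one game per player per round, a knockout among groups
of size $\lambda$, each playing a round robin, has ratio $O(\log_\lambda k)$
(see~\cite{AGS}) and takes $O(\lambda\log_\lambda k)$ rounds. This matches our
bound for $q=\infty$ when $T\ge(\log k)^{1+\Omega(1)}$. At logarithmic depth it
gives $O(\log k)$, while we obtain the optimal $O(\log k/\log\log k)$. Recent work
on redundant knockout brackets~\cite{EMZ} counts manipulated games and does not
price them by their gaps.

Our results concern the selection problem of~\cite{BLR}. The pairings depend on
who has played whom, so we do not retain the $O(\log k)$ evaluation time of their
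reduction from multiclass to binary classification. We count rounds and not the
scheduler's computation, and our constants are large.

\paragraph{Paper overview}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:ladder} describes
the ladder, the basic component of the construction. Section~\ref{sec:main} states
the main theorem and the three answers, and proves the upper bounds.
Section~\ref{sec:lb} proves the matching lower bounds.

\section{Preliminaries}\label{sec:prelim}

There are $k\ge2$ players, and player $v$ has a real skill $p_v$. A $T$-round
\emph{tournament} is a deterministic rule that chooses a matching of the players
in each round, given the earlier results, and finally names a winner $w$. A
matching may be empty. The regret is $\reg=p^*-p_w$, where $p^*=\max_vp_v$. All
guarantees are over all skills and all results. We write $\log$ for $\log_2$.

Let $g_1\ge g_2\ge\cdots$ be the gaps of all upsets in the tournament, followed by
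zeros. Define
\[
r_q=\Big(\frac1T\sum_ig_i^q\Big)^{1/q}\quad(1\le q<\infty),\qquad r_\infty=g_1 .
\]
The \emph{optimal regret ratio} $\rho_q(k,T)$ is the infimum of the $\rho$ for
which some $T$-round tournament guarantees $\reg\le\rho\,r_q$.

A \emph{price} is an increasing bijection $\phi$ of $[0,\infty)$. It is
\emph{tolerable} if there are tournaments with $T_k=O(\log k)$ rounds, one for
each $k$, with the following property: for every $\epsilon>0$ there is an $r>0$,
independent of $k$, such that $\sum_i\phi(g_i)\le rT_k$ implies
$\reg\le\epsilon$.

For real $x>0$ put $g(x)=g_{\lceil x\rceil}$. Fewer than $x$ upsets have gap
larger than $g(x)$. Call a player \emph{$\theta$-good} if its skill is at least
$\theta$. Then for all $\theta$ and $x$,
\begin{equation}\label{eq:hop}
\text{the $\theta$-good players lose fewer than $x$ games in all to players who
are not $(\theta-g(x))$-good.}
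\end{equation}
A set is \emph{$\theta$-rich} if at least a fifth of its members are
$\theta$-good.

We sometimes pad a set with \emph{dummies}. A game involving a dummy is not
played, but it is recorded as a win for the real player, or arbitrarily if both
are dummies. Dummies are never good, so \eqref{eq:hop} holds for the recorded
games too.

Finally, let $A_0(x)=x+1$, and let $A_{d+1}(x)$ be the result of applying $A_d$
to $x$ a total of $x$ times. The inverse Ackermann function is
$\alpha(k)=\min\{d:A_d(2)\ge k\}$.

\section{The Ladder}\label{sec:ladder}

A \emph{ladder} for at most $n$ players, $n\ge2$, has levels $0,\dots,L$, where
$L=\lfloor2\log n\rfloor$. Level $\ell$ has \emph{capacity} $c_\ell$, with
$c_0=c_1=2$ and $c_{\ell+1}=c_\ell+c_{\ell-1}$. Everybody starts on level $L$. In
each round, every level is filled to capacity with fresh dummies and paired by a
perfect matching of our choice. Winners on level $\ell$ move to level
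$\max\{\ell-1,0\}$, losers move to level $\min\{\ell+2,L\}$, and the dummies are
discarded. The ladder plays the role of the multiple-elimination phase
in~\cite{BLR,DDPP}. The use of Fibonacci numbers in search with lies goes back to
Berlekamp~\cite{Berlekamp}.

\begin{lemma}[Ladder Bounds]\label{lem:ladder}
Run a ladder for $d\ge16\log n$ rounds. No level exceeds its capacity. A player
who spends at most $d/2$ rounds on level $0$ loses at least $d/8$ games. For
every $c$, at most $3cd$ players ever play on levels of capacity at most $c$.
\end{lemma}

\begin{proof}
We have $c_L\ge2^{(L+1)/2}\ge n$. Levels $0$ and $1$ receive at most
$(c_0+c_1)/2=2$ and $c_2/2=2$ players. A level $2\le\ell<L$ receives at most
$(c_{\ell+1}+c_{\ell-2})/2=c_\ell$.

A player with $\lambda$ losses has at most $L+2\lambda$ wins away from level $0$.
If it spends at least $d/2$ rounds away from that level, then
$d/2\le L+3\lambda\le d/8+3\lambda$. The last claim follows from
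$c_0+\dots+c_\ell=c_{\ell+2}-2\le3c_\ell$.
\end{proof}

The freedom in the pairings lets us avoid short cycles. The next proof is the
switching argument of Erd\H{o}s and Sachs~\cite{ES}. Two parallel edges count as
a cycle of length two.

\begin{lemma}\label{lem:switch}
Let $G$ be a multigraph of maximum degree at most $d$, where $d\ge2$, and let
$\gamma\ge0$ be an integer. Let $V$ be a set of vertices of degree less than $d$,
of even size at least $8d^\gamma$. Then one can add a perfect matching $M$ on $V$
so that no cycle of length at most $\gamma$ in $G+M$ uses an edge of $M$.
\end{lemma}

\begin{proof}
Take a largest matching $M$ on $V$ with the cycle property, and suppose that
$u,v\in V$ are unmatched. The set $B$ of vertices within distance $\gamma$ of
$\{u,v\}$ in $G+M$ has size less than $4d^\gamma$. Every vertex of $V\setminus B$
is matched, since otherwise it could be matched to $u$. As
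$|V\setminus B|>|B|$, some edge $xy$ of $M$ has both ends outside $B$.

Replace $xy$ by $ux$ and $vy$. A cycle of length at most $\gamma$ through a new
edge contains a path in $G+M-xy$ of length less than $\gamma$, either from
$\{u,v\}$ to $\{x,y\}$ or from $x$ to $y$. The first is excluded by the choice of
$xy$. The second would have formed a short cycle with $xy$. So the larger
matching also has the cycle property, a contradiction.
\end{proof}

The $d$-round \emph{sparse ladder} pairs the levels one at a time by
Lemma~\ref{lem:switch}. Here $G$ is the graph of all its earlier pairings, and
$\gamma$ is the largest integer with $8d^\gamma\le c_\ell$. Levels of capacity
less than $8$ are paired arbitrarily. For every $\gamma$, the games on levels of
capacity at least $8d^\gamma$ form a graph of girth greater than $\gamma$. To see
this, apply the lemma to the last matching that a cycle uses.

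For real $\sigma\ge1$, let $\tau=\tau(\sigma)=\lceil2\log_d(\sigma d)\rceil$. Let
$W(\sigma)$ be the set of players who ever play on a level of capacity less than
$8d^{2\tau}$. These sets increase with $\sigma$. For $d\ge\max\{24,16\log n\}$,
Lemma~\ref{lem:ladder} gives
\begin{equation}\label{eq:W}
|W(\sigma)|\le24d^{2\tau+1}\le24d^3(\sigma d)^4\le(\sigma d)^8 .
\end{equation}
Each player outside $W(\sigma)$ loses at least $d/8$ games. The games of all
these players lie in a graph of girth greater than $2\tau$.

\begin{lemma}[Growth Lemma]\label{lem:growth}
Let $d\ge16\log n$ exceed a sufficiently large constant, and let $\sigma\ge1$.
Suppose that the sparse ladder has at least $2\sigma$ players who are
$\theta$-good, or that $\sigma=1$ and it has at least one. Put
\[
\sigma_i=\sigma d^{i/4},\qquad\theta_i=\theta-\sum_{0\le j<i}g(\sigma_jd/16).
\]
Then there is an $I\ge0$ such that $W(\sigma_I)$ has at least $\sigma_I$ players
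who are $\theta_I$-good. Moreover, for every $i\le I$ the ladder has at least
$\sigma_i$ players who are $\theta_i$-good.
\end{lemma}

\begin{proof}
At step $i$ we maintain that there are at least $\sigma_i$ players who are
$\theta_i$-good inside $W(\sigma_i)$, or at least that many outside it. This holds
for $i=0$. In the first case we stop with $I=i$.

In the second case these players lose at least $\sigma_id/8$ games. By
\eqref{eq:hop}, more than $\sigma_id/16$ of them are lost to $\theta_{i+1}$-good
players. Let $N$ be the number of $\theta_{i+1}$-good players, and let
$\tau=\tau(\sigma_i)$. We have found a graph on these $N$ players with girth
greater than $2\tau$ and more than $\sigma_id/16$ edges.

A graph of this girth has at most $N(1+N^{1/\tau})$ edges. Otherwise it has a
subgraph of minimum degree greater than $1+N^{1/\tau}$, in which the paths of
length $\tau$ from a vertex have more than $N$ distinct ends. If
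$N<2\sigma_id^{1/4}$, then $N\le\sigma_id\le d^{\tau/2}$. The number of edges is
then at most $2\sigma_id^{1/4}(1+d^{1/2})<\sigma_id/16$, a contradiction. Hence
$N\ge2\sigma_{i+1}$, which gives the invariant at step $i+1$. The process stops
because there are at most $n$ players.
\end{proof}

\section{Tournaments for Cheap Upsets}\label{sec:main}

\subsection{Algorithm Description}

The tournament has two integer parameters, $m$ and $b$, and two phases of $O(m)$
rounds each.

The first phase runs sparse ladders on smaller and smaller fields. It ends with
$m^{O(1)}$ players, one of whom is good. The second phase forms committees of
geometrically increasing sizes, so that some committee is rich unless a good
player is already among a constant number of leaders. It then merges the
committees along a tree of depth at most $\alpha(k)$. The leaders, the smallest
committees and the merged committee, $2^{O(b)}$ players in all, play a final round
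robin. The details are given with the analysis of each phase.

\subsection{Regret Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute integer constant $C$ such that, for all integers $k\ge2$,
$m\ge\max\{2,\log k\}$ and $b\ge1$, some deterministic tournament with at most
$Cm$ rounds guarantees
\begin{equation}\label{eq:main}
\reg\le2g\big(2^{-Cb}m\big)+2\sum_{i=0}^{\alpha(k)}g\big(2^{b2^i}m\big)+C\,\Gamma,
\qquad\text{where}\quad\Gamma=\sum_{j=1}^{\lceil\log_mk\rceil}g(m^j).
\end{equation}
\end{theorem}

We first derive the three answers, with $C_0=4C$. Their upper bounds are proved
here and their lower bounds in Section~\ref{sec:lb}.

\begin{corollary}[Optimal Regret Ratio]\label{cor:ratio}
For all $k\ge2$, $T\ge C_0\log k$ and $1\le q\le\infty$,
\[
\rho_q(k,T)=\Theta\left(1+\frac{\min\{q,\log k\}}{\log T}\right),
\]
with absolute constants.
\end{corollary}

\begin{proof}[Proof of the upper bound]
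Take $m=\lfloor T/C\rfloor$, so that $T\le2Cm$ and $\log m=\Theta(\log T)$. For
all $x>0$ we have $g(x)\le(T/x)^{1/q}r_q$, where $1/\infty=0$. Therefore
\[
\Gamma\le2Cr_q\sum_{j=0}^{\lceil\log_mk\rceil-1}m^{-j/q}
\le2Cr_q\Big(1+\min\Big\{\frac q{\ln m},\log_mk\Big\}\Big).
\]
If $q\le\log k$, take $b=\lceil q\rceil$. The $i$-th term of the middle sum in
\eqref{eq:main} is then at most $2C2^{-2^i}r_q$. If $q>\log k$, take
$b=\lceil\log(Ck)\rceil$. There are fewer than $2^bm$ games, so the middle sum is
zero. In both cases $b/q=O(1)$, so the first term is $O(r_q)$.
\end{proof}

\begin{corollary}[Integral Test]\label{cor:test}
A price $\phi$ is tolerable if and only if
\[
\int_0^z\phi^{-1}(e^{-u})\,du=o(\log z)\qquad\text{as }z\to\infty .
\]
One family of tournaments works for all tolerable prices.
\end{corollary}

If $\phi(x)=\exp(-x^{-a})$ for small $x$, with $a>0$, the integrand is $u^{-1/a}$
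for large $u$. Such a price is therefore tolerable exactly when $a<1$.

\begin{proof}[Proof of sufficiency]
Write $\psi(u)=\phi^{-1}(e^{-u})$ and $\Psi(z)=\int_0^z\psi$. The function $\psi$
decreases to zero. Take $b=1$, $m=\max\{2,\lceil\log k\rceil\}$ and $T_k=Cm$.
Suppose that $\sum_i\phi(g_i)\le rT_k$ with $r<1/C$, and put $v=\ln(1/(Cr))$. Then
$g(sm)\le\psi(v+\ln s)$ for all $s>0$. We show that the resulting bound on
\eqref{eq:main} tends to zero as $v\to\infty$, uniformly in $k$.

The first term is at most $2\psi(v-C\ln2)$. The middle sum is at most
$\sum_{i\ge0}\psi(v+2^i\ln2)$. This tends to zero by dominated convergence,
since $\psi(u)\le\Psi(u)/u=O((\log u)/u)$ for large $u$. Finally,
\[
\Gamma\le\sum_{j=0}^{\lceil\log_mk\rceil-1}\psi(v+j\ln m)
\le\psi(v)+\frac{\Psi(\ln k)}{\ln m}.
\]
Since $m\ge\ln k$, the last fraction is below any given positive number for all
but finitely many $k$. For each remaining $k$, the finite sum tends to zero as
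$v\to\infty$.
\end{proof}

\begin{corollary}[Free Close Games]\label{cor:free}
There is an $\epsilon_0>0$ such that the following holds for every
$\epsilon\in(0,\epsilon_0]$, all $k\ge k_0(\epsilon)$, all $T\ge C_0\log k$ and all
$\delta>0$. If at most $\epsilon T$ upsets have gap larger than $\delta$, the best
regret that a deterministic $T$-round tournament can guarantee is
\[
\Theta\left(\delta\left(\frac{\log k}{\log T}+\alpha(k)\right)\right).
\]
\end{corollary}

\begin{proof}[Proof of the upper bound]
Take $b=1$, $m=\lfloor T/C\rfloor$ and $\epsilon_0=2^{-C}/(4C)$. Every argument of
$g$ in \eqref{eq:main} exceeds $\epsilon T$, so every value of $g$ there is at
most $\delta$.
\end{proof}

The next two subsections prove Theorem~\ref{thm:main}. The right side of
\eqref{eq:main} does not increase with $m$. So, after enlarging $C$, we may assume
that $m$ exceeds any given absolute constant. The sets constructed below depend
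only on the results. Skills, thresholds and the function $g$ occur only in the
analysis.

\subsection{The First Phase}

Fix $\beta=1/40$, $\eta=\beta/20$ and $K=40/\beta$. The first lemma shrinks a
field that already has many good players.

\begin{lemma}[Thinning Lemma]\label{lem:thin}
Let $m^K\le n\le k$, and let $U$ have at most $n$ players. In
$d=\lceil16\log n+\sqrt m\rceil$ rounds one can find $U'\subseteq U$ with
$|U'|\le n^{1-\eta}/2$ and the following property. For every $\theta$, if $U$ has
at least $n^\beta$ players who are $\theta$-good, then $U'$ has at least
$n^\beta/2$ who are $(\theta-g(n^{\beta/2})\log_mn)$-good.
\end{lemma}

\begin{proof}
Note that $\sqrt m\le d\le m^2\le n^{\beta/20}$. Run the sparse ladder on $U$. Put
$W=W(n^{2\beta})$ and $t=\lfloor(\beta/4)\log_dn\rfloor$. Then
$|W|\le n^{17\beta}\le\sqrt n$ by \eqref{eq:W}, and
$(\beta/5)\log_dn\le t\le\tau(n^{2\beta})$.

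For $v\in U$, let $B(v)$ be the set of players from whom a chain of at most $t$
wins in this ladder leads to $v$. It includes $v$. Suppose that $B(v)$ misses
$W$. Starting at $v$ and moving $t$ times from the loser of a game to its winner
gives at least $(d/8)^t$ walks. They do not backtrack and they lie in a graph of
girth greater than $2t$, so their ends are distinct. Thus
$|B(v)|\ge d^{t/2}\ge n^{\beta/10}=n^{2\eta}$.

The greedy algorithm finds a set $H$ of at most $1+n^{1-2\eta}\ln n$ players
meeting all these large sets. Let $U'=H\cup W$. It has the required size, and it
meets every $B(v)$.

Write $\Delta=g(n^{\beta/2})$, and apply Lemma~\ref{lem:growth} with
$\sigma=n^\beta/2$. We have $\theta_i\ge\theta-i\Delta$ for all $i$. Let $i$ be the
first index with $\sigma_i>n^{2\beta}$. Then
$i\le1+4\log_d(2n^\beta)\le8\beta\log_dn$, and so
\[
i+t\le9\beta\log_dn\le\log_mn .
\]
If $I<i$, then $W(\sigma_I)\subseteq U'$ contains the required players.

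Otherwise $U$ has at least $n^{2\beta}$ players who are $\theta_i$-good. For each
of them fix a chain of at most $t$ wins leading to it from $U'$. Degrees are at
most $d$, so a given player or game lies on at most $2d^t\le2n^{\beta/4}$ of these
chains. Hence at most $2n^{3\beta/4}\le n^{2\beta}/2$ chains contain an upset of gap
larger than $\Delta$. The other chains start at no fewer than
$n^{7\beta/4}/4\ge n^\beta/2$ distinct members of $U'$. All of these are
$(\theta_i-t\Delta)$-good.
\end{proof}

At the outset there may be only one good player. The Growth Lemma multiplies it,
but we do not know at which size the growth stops. We therefore feed a set
$W(\sigma)$ of suitable size into every thinning step.

\begin{lemma}[First Phase Bound]\label{lem:first}
In $O(m)$ rounds one can find at most $m^K$ players, one of whom is
$(p^*-O(\Gamma))$-good.
\end{lemma}

\begin{proof}
Assume $k>m^K$, as otherwise there is nothing to do. Run a sparse ladder on all
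players for $d=16m$ rounds. In this proof, $W(\cdot)$ refers to that ladder.

Let $n_0=k$ and $n_{i+1}=n_i^{1-\eta}$, and let $R$ be the first index with
$n_R\le m^K$. Let $U_0$ be the set of all players. For $i<R$, apply
Lemma~\ref{lem:thin} to $U_i$ with $n=n_i$, and put
\[
U_{i+1}=U_i'\cup W(n_{i+1}^{2\beta}).
\]
Since $n_{i+1}\ge m^{K/2}$, bound \eqref{eq:W} gives
$|W(n_{i+1}^{2\beta})|\le n_{i+1}^{16\beta}(16m)^8\le n_{i+1}/2$. So
$|U_{i+1}|\le n_{i+1}$. The output is $U_R$. The number of rounds is
$16m+O(\log k+\sqrt m\log\log k)=O(m)$.

Apply Lemma~\ref{lem:growth} to the first ladder with $\sigma=1$ and
$\theta=p^*$. Since $\sigma_I\le k$, we have $I\le4\log_mk$. Since
$\sigma_jd/16\ge m^{1+j/4}$, it follows that $\theta_I\ge p^*-4\Gamma$.

Let $i$ be the first index such that $n_i^\beta\le\sigma_I$ or $i=R$. Then
$W(\sigma_I)\subseteq U_i$. This is trivial if $i=0$, and otherwise it follows
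from $\sigma_I<n_{i-1}^\beta\le n_i^{2\beta}$. If $i=R$ we are done. If $i<R$, then
$U_i$ has at least $n_i^\beta$ players who are $\theta_I$-good. Because
$n_j^\beta/2\ge n_{j+1}^\beta$ for $j<R$, the guarantee of Lemma~\ref{lem:thin}
applies successively to $U_i,\dots,U_{R-1}$.

It remains to sum the decreases in the threshold. Put $x_j=(\beta/2)\log_mn_j$,
so that $x_j-x_{j+1}=\eta x_j$ and $x_R\ge1$. As $g$ is nonincreasing, the total
decrease is at most
\[
\frac2\beta\sum_{j<R}x_jg(m^{x_j})
\le\frac2{\beta\eta}\int_1^{\log_mk}g(m^x)\,dx\le\frac{2\Gamma}{\beta\eta}.
\qedhere
\]
\end{proof}

\subsection{The Second Phase}

The next lemma extracts a rich committee from a set in which good players may be
rare. It combines the minimax theorem over spread-out distributions, as used for
hard-core sets~\cite{Impagliazzo}, with the sampling of mixed
strategies~\cite{LY}.

\begin{lemma}[Committee Lemma]\label{lem:committee}
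Let $|U|=N$, and let $h\le N$ and $s$ be positive integers with
$50\ln(20N/h)\le s\le\sqrt h$. Let every pair in $U$ play $R$ games, which takes
at most $NR$ rounds. One can then choose $X\subseteq U$ of size $s$ such that, for
every $\theta$, if $U$ has at least $h$ players who are $\theta$-good, then $X$ is
$(\theta-g(Rhs/10))$-rich.
\end{lemma}

\begin{proof}
Let $f(u,v)$ be the fraction of the games between $u$ and $v$ that $u$ won, with
$f(u,u)=1/2$. Consider the game with payoff $f$ in which both sides choose a
distribution on $U$ with all probabilities at most $1/h$. Since
$f(u,v)+f(v,u)=1$, its value is $1/2$. Let $\nu$ be optimal for the first side, and
put $F(v)=\sum_u\nu(u)f(u,v)$. The average of $F$ over any $h$ members of $U$ is at
least $1/2$.

Draw $u_1,\dots,u_s$ independently from $\nu$. Two draws coincide with
probability at most $\binom s2/h<1/2$. Call $v$ \emph{missed} if
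$\frac1s\sum_if(u_i,v)<F(v)-1/10$. By Hoeffding's inequality this has probability
at most $e^{-s/50}\le h/(20N)$. So with probability at least $1/2$, at most $h/10$
members are missed. Choose as $X$ a sample with distinct draws and at most $h/10$
missed members.

Let $H$ be a set of $h$ players who are $\theta$-good. Then
\[
\sum_{u\in X}\sum_{v\in H}f(u,v)\ge\Big(\frac12-\frac1{10}-\frac1{10}\Big)hs
=\frac{3hs}{10}.
\]
By \eqref{eq:hop}, the members of $X$ who are not $(\theta-g(Rhs/10))$-good
contribute less than $hs/10$ to this sum. Each other member contributes at most
$h$, so there are more than $s/5$ of them.
\end{proof}

\begin{lemma}[Seeding Lemma]\label{lem:seed}
There is an absolute constant $i_0$ with the following property. Given
$n\le\sqrt m$ players, in $O(m)$ rounds one can find a set $Z$ of size $O(1)$ and
a possibly empty sequence of disjoint sets $Y_{i_0},Y_{i_0+1},\dots$, which may
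contain dummies, with $|Y_i|=2^i\le2n^{1/4}$. For every $\theta$, if some player is
$\theta$-good, then $Z$ contains a $(\theta-2g(m))$-good player or some $Y_i$ is
$(\theta-2g(m))$-rich.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Otherwise run a ladder for $d=32m$ rounds, paired as
follows. Let $\pi_t(v)=1/(c_\ell-1)$ if $v$ is on level $\ell$ in round $t$. Let
$M_t(u,v)$ count the games between $u$ and $v$ in the first $t$ rounds. Consider
the sum over ordered pairs of distinct real players
\[
\sum_{u,v}2^{M_t(u,v)-2(\pi_1(v)+\dots+\pi_t(v))}.
\]
Uniformly random pairings in round $t$ would multiply each term by at most
$(1+\pi_t(v))4^{-\pi_t(v)}\le1$ in expectation. We choose pairings that do not
increase the sum, so that it stays below $n^2$. With
$\mu(v)=\frac1d\sum_t\pi_t(v)$, this gives
\[
M_d(u,v)\le2d\mu(v)+2\log n .
\]

Let $y$ be $\theta$-good, and let $S$ be the set of $(\theta-g(m))$-good players.
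We claim that $\mu(S)=\sum_{v\in S}\mu(v)\ge1/32$. If $y$ spends more than $d/2$
rounds on level $0$, then already $\mu(y)>1/2$. Otherwise $y$ loses at least $4m$
games, and by \eqref{eq:hop} it loses more than $3m$ to members of $S$. Thus
$3m\le64m\mu(S)+2n\log n\le64m\mu(S)+m$, which proves the claim.

Sort the players by decreasing $\mu$. Cut the list into blocks $B_0,B_1,\dots$ of
sizes $|B_i|=16^i$, padding the last with dummies. Every block has
$16^{i-1}\le n$. By convexity,
\[
\sum_v\mu(v)^{8/7}\le\sum_{\ell\ge0}c_\ell(c_\ell-1)^{-8/7}=O(1).
\]
A player $v\in B_i$ has position at least $16^{i-1}$ in the list, so
$\mu(v)=O(2^{-7i/2})$. Hence any $8^i$ players of $B_i$ have total weight
$O(2^{-i/2})$. Choose $i_0\ge10$ so that these bounds sum to less than $1/32$ over
$i\ge i_0$, and let $Z$ be the union of the blocks with $i<i_0$. Then $S$ meets
$Z$, or $|S\cap B_i|\ge8^i$ for some $i\ge i_0$.

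For each block with $i\ge i_0$, obtain $Y_i$ from Lemma~\ref{lem:committee} with
$h=8^i$, $s=2^i$ and $R=\lceil10m/16^i\rceil$. Here $Rhs/10\ge m$. The blocks play
in parallel, in at most $10m+16n$ rounds.
\end{proof}

We do not know which $Y_i$ is rich, so we merge them. A large committee can afford
to merge many others at once, which suggests the following tree.

\begin{lemma}\label{lem:tree}
For $d\ge0$ and $j\ge2$, every nonempty initial segment of the integers in
$[j,A_d(j))$ is the vertex set of a tree rooted at $j$, of depth at most $d$, in
which each vertex $x$ has at most $x$ children, all larger than $x$.
\end{lemma}

\begin{proof}
For $d=0$ the segment is $\{j\}$. Applying $A_d$ to $j+1$ a total of $j$ times
gives at least $A_{d+1}(j)$. So an initial segment of $[j+1,A_{d+1}(j))$ splits
into at most $j$ intervals, each an initial segment of some $[x,A_d(x))$. Attach
the roots of their trees to $j$.
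\end{proof}

\begin{lemma}[Second Phase Bound]\label{lem:second}
Given $n\le\min\{k,\sqrt m\}$ players whose best skill is $\theta$, in $O(m)$ rounds
one can find a player of skill at least
\[
\theta-2g(m)-2\sum_{i=0}^{\alpha(k)}g\big(2^{b2^i}m\big)-2g\big(2^{-O(b)}m\big).
\]
The implied constants are absolute.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:seed}. Put $e_j=8^ji_0b$ and $s_j=2^{e_j}$, so that
$s_{j+1}=s_j^8$. Call $j\ge2$ a \emph{node} if $Y_{e_{j+1}}$ exists. The nodes form
an initial segment of $[2,k)$, and $k\le A_{\alpha(k)}(2)$. If there are any nodes,
arrange them by Lemma~\ref{lem:tree} in a tree of depth at most $\alpha(k)$.

Node $j$ will output a set of size $s_j$. Its \emph{inputs} are the outputs of
its children and the sets $Y_i$ with $e_{j+1}\le i<e_{j+2}$. There is at least one
input, and there are at most $j+64e_j\le65e_j$. The inputs are disjoint, and their
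sizes lie between $s_j^8$ and $\sqrt m$. We process the nodes in decreasing order.
Node $j$ uses Lemma~\ref{lem:committee} twice.
\begin{enumerate}
\item On all inputs $Y$ in parallel, it takes $h=\lceil|Y|/5\rceil$, $s=s_j^3$ and
$R=\lceil m/(s_j|Y|)\rceil$. This needs at most $m/s_j+\sqrt m$ rounds, and
$Rhs/10\ge ms_j^2/50$.
\item On the union of the resulting committees, which has size at most
$65e_js_j^3\le\sqrt m$, it takes $h=\lceil s_j^3/5\rceil$, $s=s_j$ and
$R=\lceil ms_j^{-7/2}\rceil$. This needs at most $65e_jm/\sqrt{s_j}+\sqrt m$ rounds,
and $Rhs/10\ge m\sqrt{s_j}/50$.
\end{enumerate}
The conditions of the lemma hold in both steps, since $s_j=2^{e_j}\ge2^{640}$. The
second committee is the output of the node. There are at most $\log m$ nodes and
$\sum_je_j/\sqrt{s_j}=O(1)$, so all nodes together use $O(m)$ rounds.

If an input of node $j$ is $\theta'$-rich, then its output is
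$(\theta'-2g(ms_j^{1/4}))$-rich. A node at depth $i$ has $j\ge i+2$, and so
$s_j^{1/4}\ge2^{b2^i}$.

The \emph{finalists} are the real players in $Z$, in the sets $Y_i$ with $i<e_3$,
and in the output of the root, if there is one. Their number $N$ is at most
$\min\{n,2^{O(b)}\}$. Every $Y_i$ with $i\ge e_3$ is an input of some node, and its
richness passes along the path from that node to the root. In each case of
Lemma~\ref{lem:seed}, therefore, some finalist has skill at least
$\theta-2g(m)-2\sum_{i=0}^{\alpha(k)}g(2^{b2^i}m)$.

Every pair of finalists now plays a series of $\lceil2m/N\rceil$ games, in at most
$2m+N$ rounds. A series goes to a player who won at least half its games, with
ties broken arbitrarily. By \eqref{eq:hop}, the winner of a series is weaker than
the loser by at most $g(m/N)$. Name a finalist who won the most series. It
reaches every other finalist by a chain of at most two series~\cite{Landau},
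because a finalist not so reached would have won more series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:first}. While more than $\sqrt m$ players remain, split them
into as few groups of size at most $\sqrt m$ as possible. Apply
Lemma~\ref{lem:seed} to the groups in parallel, and keep the real players in the
sets $Z$ and $Y_i$. Each group keeps $O(m^{1/8})$ players, so the field shrinks by
a factor of at least $m^{1/4}$. This happens at most $4K$ times. Each time it takes
$O(m)$ rounds and lowers the best skill by at most $2g(m)\le2\Gamma$. Now apply
Lemma~\ref{lem:second}.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Both lower bounds use only that the tournament is deterministic and that each
player plays at most $T$ games. The adversary first fixes the results, and then
chooses skills that explain them cheaply.

The first bound accounts for the sum $\Gamma$. As in~\cite{AFHN}, skills increase
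with the distance from the winner.

\begin{theorem}\label{thm:ball}
Let $T\ge2$, $J=\lfloor\log_T(k/2)\rfloor$ and $\delta_0,\dots,\delta_J\ge0$. For
every $T$-round tournament there are skills and results with
$\reg=\sum_j\delta_j$, in which the upsets fall into classes $0,\dots,J$, and
class $j$ has at most $T^{j+1}$ upsets, all of gap $\delta_j$.
\end{theorem}

\begin{proof}
Fix any results, and let $D(v)$ be the distance from the winner to $v$ in the
undirected graph of games. Let $p_v$ be the sum of $\delta_j$ over all $j\le J$
with $j<D(v)$. At most $T^j$ players have distance $j$. So fewer than $2T^J\le k$
players have distance at most $J$, and the regret is as stated. Every upset is a
game between distances $j$ and $j+1$ for some $j\le J$. There are at most
$T^{j+1}$ such games, and their gap is $\delta_j$.
\end{proof}

Note that $J+1\ge\max\{1,\log_Tk-1\}\ge(1+\log_Tk)/3$.

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:ratio}]
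Take $\delta_j=T^{-2j/q}$. For finite $q$ we get $r_q^q\le\sum_jT^{-j}\le2$, and for
$q=\infty$ we get $r_q\le1$. Since $\delta_j\ge1/4$ for $j\le q/\log T$, the regret
is at least $\frac14(1+\min\{J,\lfloor q/\log T\rfloor\})$.
\end{proof}

\begin{proof}[Proof of necessity in Corollary~\ref{cor:test}]
Let $\phi$ be tolerable, and write $T=T_k$. First, $T\ge\log k$. Indeed, in each
round the adversary can keep at least half of the undefeated players undefeated.
If two remain, one of them is not the winner. Giving it a large skill, and
everybody else skill zero, creates no upsets. Hence $\ln T=(1+o(1))\ln\ln k$.

Apply Theorem~\ref{thm:ball} with $\delta_0=0$ and $\delta_j=\psi(2j\ln T)$ for
$j\ge1$. The total price is at most $\sum_{j\ge1}T^{1-j}\le2=o(T)$, so the regret
must tend to zero as $k\to\infty$. For $k\ge4$ we have $2(J+1)\ln T\ge\ln k$.
Comparing the sum with an integral gives
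\[
\reg=\sum_{j=1}^J\psi(2j\ln T)\ge\frac{\Psi(\ln k)-\Psi(2\ln T)}{2\ln T}.
\]
Since $\psi$ tends to zero, $\Psi(2\ln T)=o(\ln T)$. Thus
$\Psi(\ln k)=o(\ln\ln k)$, and the claim follows because $\Psi$ is increasing.
\end{proof}

The second bound shows that the middle sum of \eqref{eq:main} cannot be replaced
by a bounded number of its terms. It holds for any number of rounds, and the
results that it uses are consistent with a fixed order of the players. Its
recursion is of the kind found in lower bounds for range queries and for
superconcentrators of bounded depth~\cite{Yao,DDPW}.

\begin{theorem}\label{thm:ack}
For every $\epsilon>0$, all $k\ge k_0(\epsilon)$, all $\delta>0$, all $T$ and every
$T$-round tournament, there are skills and results with
$\reg\ge(\alpha(k)-2)\delta$ in which at most $\epsilon T$ upsets have gap larger
than $\delta$.
\end{theorem}

\begin{proof}
Number the players $1,\dots,k$, and let the smaller number win every game. If
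player $1$ is not named the winner, give it a large skill and everybody else
skill zero. There are then no upsets. So assume that player $1$ is named.

An \emph{$\ell$-staircase} is a sequence of integers
$2\le x_1<\dots<x_{\ell+1}\le k$. A game between $u$ and $v$, with $u<v$,
\emph{skips} if $u<x_i$ and $x_{i+1}\le v<x_{\ell+1}$ for some $i$. Given a
staircase, assign skill $i\delta$ to the players in $[x_i,x_{i+1})$ for
$1\le i\le\ell$, and skill zero to all others. The regret is $\ell\delta$, and every
upset of gap larger than $\delta$ skips. It remains to find a long staircase with
few skipping games.

Let $h(x)=x^3+1$ and $N_1(x)=x+1$. Let $N_{\ell+1}(x)$ be the result of applying
$N_\ell$ to $x$ a total of $h(x)$ times. We claim that if $x\ge2$ and
$N_\ell(x)\le k$, then there is an $\ell$-staircase with $x_1=x$ and
$x_{\ell+1}\le N_\ell(x)$ in which at most $T\sum_ix_i^{-2}$ games skip.

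For $\ell=1$ no game can skip. For the step to $\ell+1$, let $z_0=x$ and
$z_{t+1}=N_\ell(z_t)$. The $x^3$ intervals $[z_t,z_{t+1})$ with $1\le t\le x^3$ are
disjoint and lie between $x+1$ and $N_{\ell+1}(x)$. The players below $x$ play fewer
than $xT$ games. So for some $t$, at most $T/x^2$ of these games are against
players in $[z_t,z_{t+1})$. Take the $\ell$-staircase that starts at $z_t$, and put
$x$ in front of it. A game that skips now and did not skip before is one of those
$T/x^2$ games. This proves the claim.

Next, $h(N_\ell(x))\le A_\ell(h(x))$ for all $x\ge4$. For $\ell=1$ this says that
$(x+1)^3+1\le2(x^3+1)$. Applying the inequality for $\ell$ a total of $h(x)$ times
gives it for $\ell+1$.

Take $x=\max\{4,\lceil1/\epsilon\rceil+1\}$ and $\ell=\alpha(k)-2$. For large $k$ we
have $\ell\ge1$ and $h(x)\le A_\ell(2)$, and therefore
\[
N_\ell(x)\le A_\ell(h(x))\le A_\ell(A_\ell(2))=A_{\ell+1}(2)<k .
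\]
The claim gives an $\ell$-staircase in which at most
$T\sum_{y\ge x}y^{-2}\le T/(x-1)\le\epsilon T$ games skip.
\end{proof}

The lower bound in Corollary~\ref{cor:free} follows by taking the larger of the
regret in Theorem~\ref{thm:ack} and the regret in Theorem~\ref{thm:ball} with all
$\delta_j=\delta$.

\end{document}
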